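# Sharp diameter conditions for unique intrinsic $L_\gamma$-means in CAT($k$) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi and Wynn showed that data of diameter less than $\pi/(2\sqrt k)$ in a CAT($k$) space have a unique intrinsic $L_\gamma$-mean. For complete spaces of dimension at most $n$ and every $\gamma>1$, this bound is raised to $k^{-1/2}\arccos(-1/(n+c_\gamma))$, where $c_\gamma$ is explicit and best possible. For $\gamma\ge\gamma_*=1.1631\ldots$ one has $c_\gamma=1$, and the bound is exact in every dimension. The threshold $\gamma_*$ cannot be lowered. The sharp asymptotic behaviour as $\gamma\downarrow1$ is also obtained. Neither smoothness nor local compactness is assumed.

*Keywords:* intrinsic mean, CAT($k$), diameter, metric cone, Jung's theorem.

## 1. Introduction

Data on a curved space are often summarised by minimising a sum of powers of distances. Exponents below two are attractive for their robustness, but under positive curvature the minimiser need not be unique. A guarantee in terms of the diameter is convenient, since it can be checked from the pairwise distances alone. We begin with an example and then review earlier work.

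### 1.1. Example

Put equal masses at the vertices of a regular tetrahedron on the unit sphere $S^2$. The diameter is $\arccos(-1/3)\approx109.47^\circ$, and symmetry rules out a unique mean for any exponent $\gamma$. For $1<\gamma<2$, the known criteria give uniqueness only up to diameter $90^\circ$. Beyond this value the distance functions cease to be convex.

We shall see that the tetrahedron is extremal for every $\gamma\ge10/9$: all data of smaller diameter have a unique mean. This remains true in any complete two-dimensional CAT(1) space. For $\gamma$ close to one, a triangle with unequal masses loses uniqueness earlier.

Section 2 collects the geometric tools, and Section 3 states the main theorem. Section 4 gives the examples that show its sharpness. The two longer proofs are in the appendices.

### 1.2. Related studies

Kobayashi and Wynn [7] introduced the critical diameter $D_{L_\gamma}$ below which the $L_\gamma$-mean is unique. Their Theorem 5.2 gives $D_{L_\gamma}\ge\pi/(2\sqrt k)$ in CAT($k$) spaces. Their Appendix C gives an upper bound on surfaces of constant curvature, which grows with $\gamma$ and equals $\pi/\sqrt k$ for $\gamma\ge2$.

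Most other results use the radius of a ball containing the data. Take $k=1$. After Kendall [5], Afsari [1] proved uniqueness on manifolds, subject to a condition on the injectivity radius, for radius less than $\pi/2$ when $\gamma\ge2$ and less than $\pi/4$ when $1<\gamma<2$. Yokota [11, 12] treated complete CAT(1) spaces. He also reaches radius $\pi/2$ for $\gamma\ge2$, while for $1<\gamma<2$ he assumes in addition that the diameter is at most $\pi/2$. The recent positive curvature results of Schötz [9] and of Boukhateb, Brunel and Stromme [2] concern $\gamma=2$.

Diameter and radius are linked by Jung's theorem, which Lang and Schroeder [8] and Caprace and Lytchak [4] extended to CAT($k$) spaces. For $\gamma\ge2$ our bound already follows from this and Yokota's theorem. The new range is $1<\gamma<2$, where the argument has two particular features:

- The radius and the pairwise distances are used together to control the Hessian at a critical point.
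- An inequality for metric cones (Lemma 2.2) makes this possible on singular spaces.

The plan of proving positivity only at critical points and then using topology is taken from Afsari's proof. So is the reflection argument at the end of Appendix B.

## 2. Intrinsic means, metric cones and circumradius

Throughout, $n\ge2$, $N=n+1$, $1<\gamma<\infty$ and $q=\gamma-1$. Probability measures are Borel and concentrated on a separable set. An *intrinsic $L_\gamma$-mean* of $\mu$ is a minimiser over the whole space $\mathcal X$ of
$$F(x)=\frac1\gamma\int d(x,y)^\gamma\,d\mu(y).$$
Let $D_{L_\gamma}(\mathcal X)$ be the largest $D$ such that every $\mu$ whose support has diameter less than $D$ has exactly one mean.

*Dimension* is Kleiner's geometric dimension [6], the supremum of the topological dimensions of compact subsets. It drops by at least one on passing to a space of directions. By scaling, all proofs may assume $k=1$.

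### 2.1. Metric cones

We use standard facts from [3, Chapters II.1–II.3]. By a *cone* we mean the Euclidean cone over a complete CAT(1) space. It is a complete CAT(0) space, and we write $\langle w,w'\rangle=|w||w'|\cos\angle(w,w')$. The completed space of directions $\Sigma_x$ at a point of a CAT(1) space is CAT(1), and its cone is the tangent cone $T_x$. Ultralimits of CAT(1) spaces are complete and CAT(1).

Inside trigonometric functions, distances are truncated at $\pi$. Let $L_xy\in T_x$ be the vector of length $\sin d(x,y)$ pointing towards $y$. Then
$$\cos d(y,y')\le\cos d(x,y)\cos d(x,y')+\langle L_xy,L_xy'\rangle .\tag{2.1}$$
This is angle comparison if the perimeter is less than $2\pi$. Otherwise the left side is at most $\cos(d(x,y)+d(x,y'))$, which suffices. In particular, $y\mapsto(\cos d(x,y),L_xy)$ is 1-Lipschitz. For a geodesic $x_t$ leaving $x$ in the direction $v$, the first variation formula gives
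$$\frac{d}{dt}\Big|_{0+}\cos d(x_t,y)=\langle L_xy,v\rangle .\tag{2.2}$$

### 2.2. Circumradius

For $0<\delta<1/N$ put
$$\ell=\sqrt{(1-n\delta)/N},\qquad\text{so that }\ \delta<\ell .$$
The following lemma is known; see [4, Proposition 3.3 and Remark 3.4]. Its proof is only sketched there, so we derive it from [4, Theorem 1.3]. That theorem states that bounded subsets of a CAT(0) space of dimension at most $j$ satisfy $\mathrm{rad}\le\sqrt{j/(2j+2)}\,\mathrm{diam}$.

**Lemma 2.1.** *In a complete CAT(1) space of dimension at most $n$, a set $Y$ of diameter at most $\arccos(-\delta)$ lies in a closed ball of radius $\arccos\ell$.*

*Proof.* Place $Y$ at height one in the cone over the space, which has dimension at most $n+1$. By the quoted theorem it lies in a ball of some radius $s<1$ about a point $tz$. From $1+t^2-2t\cos d(z,y)\le s^2$ we get $\cos d(z,y)\ge\sqrt{1-s^2}$. Thus $Y$ has circumradius $r<\pi/2$.

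Suppose $Y$ is finite with $r>0$. By first variation, the directions from the circumcentre to the farthest points lie in no ball of radius less than $\pi/2$. Applying the first paragraph in the space of directions, two of them make an angle of at least $\arccos(-1/n)$. Now (2.1) gives $-\delta\le\cos^2r-n^{-1}\sin^2r$, that is, $\cos r\ge\ell$.

Let finite sets $Y_1\subset Y_2$ have circumradii $r_1,r_2$ and circumcentres at distance $t$. Comparison at the midpoint of the centres gives $\cos r_2\le\cos r_1\cos(t/2)$. Hence the circumcentres of the finite subsets of a general $Y$ form a Cauchy net, whose limit is the required centre. ∎

### 2.3. Balanced maps

Let $\nu$ be a finite measure on a separable metric space, and let $\rho$ be a bounded continuous map into a cone $T$. Call $\rho$ *balanced* if $\int\langle\rho,w\rangle\,d\nu\le0$ for all $w\in T$. In expressions involving two points, primes denote values at the second point.

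**Lemma 2.2.** *If $\rho$ is balanced, $f\ge0$ is bounded and measurable, and $|w|\le1$, then*
$$\Big(\int f\langle\rho,w\rangle\,d\nu\Big)_+^2\le-\frac12\iint(f-f')^2\langle\rho,\rho'\rangle\,d\nu\,d\nu'.$$

*Proof.* Put $f_t=(f-t)_+$ and
$$\Phi(t)=\max_{z\in T}\Big(\int f_t\langle\rho,z\rangle\,d\nu-\tfrac12|z|^2\Big).$$
The maximiser $w_t$ is the barycentre of $\rho$ under $f_t\nu$, multiplied by $\int f_t\,d\nu$. Scaling $w_t$ shows that $\Phi(t)=|w_t|^2/2$. The CAT(0) variance inequality [10, Proposition 4.4] says that the maximised expression is at most $\Phi(t)-d(z,w_t)^2/2$. Equivalently,
$$\int f_t\langle\rho,z\rangle\,d\nu\le\langle w_t,z\rangle\qquad(z\in T).\tag{2.3}$$

The function $\Phi$ is Lipschitz. Use $w_t$ as a competitor at $t+h$, then balance, then (2.3). For almost every $t$ this gives
$$\frac{d\Phi}{dt}\ge-\int_{f>t}\langle\rho,w_t\rangle\,d\nu\ge\int_{f\le t}\langle\rho,w_t\rangle\,d\nu\ge\iint_{f\le t}(f'-t)_+\langle\rho,\rho'\rangle\,d\nu\,d\nu'.$$
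Integration over $0\le t\le\sup f$ yields
$$-\tfrac12|w_0|^2\ge\tfrac14\iint(f-f')^2\langle\rho,\rho'\rangle\,d\nu\,d\nu'.$$
Now apply (2.3) with $t=0$. ∎

## 3. Dimension, diameter and uniqueness of means

Define
$$\psi(q)=\inf_{t>0}\Big(t+\arctan\frac qt\Big),\qquad c_\gamma=\max\{1,\cot^2\psi(\gamma-1)\}.$$
Differentiation gives $\psi(q)=\arcsin\sqrt q+\sqrt{q(1-q)}$ for $q\le1$, and $\psi(q)=\pi/2$ for $q\ge1$. Thus $c_\gamma=1$ exactly when $\gamma\ge\gamma_*$, where
$$\psi(\gamma_*-1)=\pi/4,\qquad\gamma_*=1.1631\ldots$$
Let $\Delta_n(\gamma)$ be the infimum of $D_{L_\gamma}$ over all complete CAT(1) spaces of dimension at most $n$.

**Theorem 3.1.**

1. *If $\mathcal X$ is a complete CAT($k$) space of dimension at most $n$, with $k>0$, then*
$$D_{L_\gamma}(\mathcal X)\ge\frac1{\sqrt k}\arccos\Big(-\frac1{n+c_\gamma}\Big).$$
2. *If $\gamma\ge\gamma_*$, or if $n=2$ and $\gamma\ge10/9$, then*
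$$\Delta_n(\gamma)=D_{L_\gamma}(S^n)=\arccos\Big(-\frac1{n+1}\Big).$$
3. *For each fixed $\gamma>1$, as $n\to\infty$,*
$$-1/\cos D_{L_\gamma}(S^n)=n+c_\gamma+O(1/n).$$
*Hence neither $c_\gamma$ nor $\gamma_*$ can be replaced by a smaller number independent of $n$.*
4. *For each fixed $n$, as $\gamma\downarrow1$, both $\Delta_n(\gamma)$ and $D_{L_\gamma}(S^n)$ equal*
$$\frac\pi2+(2+o(1))\sqrt{\frac{\gamma-1}{n-1}}.$$

The lower bounds come from viewing the data from a critical point $x$ of $F$, along a direction $v$. On a sphere, a data point has a coordinate $g$ along $x$, a coordinate $b$ along $v$ and a remaining component $\rho$. The next definition records what survives in a singular space.

**Definition 3.2.** Let $0<\delta<1/N$. An *$(n,\delta)$-configuration* consists of a non-zero finite measure $\nu$ on a separable metric space, a cone $T$, and a continuous map $(g,b,\rho)$ into the unit vectors of $\mathbb R^2\times T$, with $|g|<1$, such that:

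- (C1) $gg'+bb'+\langle\rho,\rho'\rangle\ge-\delta$ for all pairs of points;
- (C2) $g_og+b_ob+\langle\rho_o,\rho\rangle\ge\ell$ everywhere, for some unit vector $(g_o,b_o,\rho_o)$ with $g_o>0$;
- (C3) $\int b\,d\nu=0$, and $\rho$ is balanced.

Write $b=\sqrt{1-g^2}\cos\theta$ with $\theta\in[0,\pi]$, and define $\sigma$ by $\sigma(\cos r)=\sin r/r$. The *Hessian* of the configuration is
$$H_q=\int\big(g\sin^2\theta+q\,\sigma(g)\cos^2\theta\big)\,d\nu .$$

**Proposition 3.3.** *Every $(n,\delta)$-configuration has $H_q>0$ in each of the following cases:*

- (a) *$\delta<1/(n+c_{1+q})$;*
- (b) *$n=2$ and $q\ge1/9$;*
- (c) *$q\ge(1+\varepsilon)(n-1)\delta^2/4$, where $\varepsilon>0$ and $\delta$ is small enough in terms of $n$ and $\varepsilon$.*

**Proposition 3.4.** *If every $(n,\delta)$-configuration has $H_q>0$, then $\Delta_n(1+q)\ge\arccos(-\delta)$.*

These are proved in Appendices A and B. Together they give all the lower bounds on critical diameters in Theorem 3.1. The upper bounds come from two examples.

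## 4. Examples

### 4.1. Example 1: $n+2$ equal masses

The regular simplex with $n+2$ vertices on $S^n$ has diameter $\arccos(-1/N)$. Its symmetry group fixes no point of $S^n$, so the uniform measure on the vertices has more than one mean. Thus $D_{L_\gamma}(S^n)\le\arccos(-1/N)$. This proves part (2), and part (3) for $\gamma\ge\gamma_*$.

### 4.2. Example 2: one mass against $n$ equal masses

As in the three-point examples of [7], we vary a ratio of masses so that a unique mean would have to travel along an axis of symmetry.

**Lemma 4.1.** *Let $0<\delta\le1/N$, and define $\alpha\in(0,\pi/4)$ by*
$$\tan^2\alpha=\frac{n\delta^2}{(1+\delta)(1-n\delta)}.$$
*If $\alpha>\psi\big(nq/(n-1)\big)$, then $D_{L_\gamma}(S^n)\le\arccos(-\delta)$.*

*Proof.* Take $P,Q_1,\dots,Q_n\in S^n$ with pairwise inner products $-\delta$, and let $o$ be their centre. Put mass $1-w$ at $P$ and mass $w/n$ at each $Q_j$. Suppose the mean is unique for every $w$.

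The mean is then continuous in $w$ and lies on the great circle through $P$ and $o$. It is never $-o$, since $F(o)<F(-o)$. It is $P$ for $w=0$ and, by symmetry, $o$ for $w=n/N$. So every point $x_t$ of the arc from $P$ to $o$ is a mean for some $w$. Here $t=d(P,x_t)$.

Let $a(t)=d(x_t,Q_j)$ and $da/dt=-\cos\theta$, so that $d^2a/dt^2=\cot a\sin^2\theta$. With $e=\delta\cot\alpha$, projection onto the plane of the circle gives
$$\cos a=e\sin t-\delta\cos t,\qquad\sin a\cos\theta=e\cos t+\delta\sin t,$$
$$\sin^2a\sin^2\theta=(1+\delta)(n-1)/n.$$
For $0<t<\alpha$ we have $a>\pi/2$, so $x_t$ lies before $o$ on the arc. The first and second order conditions at $x_t$ are
$$(1-w)t^q=wa^q\cos\theta,$$
$$(1-w)qt^{q-1}+wa^q\Big(\frac{q\cos^2\theta}a+\cot a\sin^2\theta\Big)\ge0 .$$
Eliminating $w$,
$$q\Big(1+\frac{t\cos\theta}a\Big)\ge t\tan(\alpha-t)\sin^2\theta\ge(1+\delta)\frac{n-1}n\,t\tan(\alpha-t).$$
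Now $\sin a\cos\theta\sin t=\delta+\cos a\cos t\le\delta$. Also $t/\sin t<1.2<a\sin a$, because $t<\pi/4$ and $-1/3\le\cos a<0$. Hence $t\cos\theta/a\le\delta$.

It follows that $nq/(n-1)\ge t\tan(\alpha-t)$ for all $t\in(0,\alpha)$. This means $\alpha\le\psi(nq/(n-1))$, a contradiction. ∎

To finish part (3), let $\gamma<\gamma_*$ and $1/\delta=n+c$. Then
$$\cot^2\alpha=c\Big(1+\frac{c+1}n\Big),\qquad\cot^2\psi\Big(\frac{nq}{n-1}\Big)=c_\gamma+O(1/n).$$
For large $n$ the lemma therefore applies with some $c=c_\gamma-O(1/n)>1$.

For part (4), take $\delta=(2+\varepsilon)\sqrt{q/(n-1)}$. As $q\to0$ we have $\alpha\sim\sqrt n\,\delta$ and $\psi(q)\sim2\sqrt q$, so the lemma applies for small $q$. This completes the proof of Theorem 3.1.

## 5. Conclusion

In finite dimensions, uniqueness of the $L_\gamma$-mean outlasts convexity of the distance for every $\gamma>1$. Lowering the exponent from $2$ to $\gamma_*$ costs nothing in the guaranteed diameter, and below $\gamma_*$ the cost is measured by $c_\gamma$. The bound $\pi/(2\sqrt k)$ is recovered in the limits $n\to\infty$ and $\gamma\downarrow1$.

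For fixed $n$ and exponents not covered by Theorem 3.1(2), the exact critical diameter is not determined here. Parts (3) and (4) suggest that it is attained by one of the two families in Section 4.

## Appendix A. Proof of Proposition 3.3

Write $|\nu|$ for the total mass. Integrating (C2) and using (C3) gives $g_o\int g\,d\nu\ge\ell|\nu|$. We may therefore normalise so that $\int g\,d\nu=1$, and then
$$\tau:=\delta|\nu|\le\delta/\ell<1 .$$
Put $u=g+\tau$ and $e=\langle\rho,\rho_o\rangle/|\rho_o|$, with $e=0$ if $\rho_o=0$.

**Step 1: second moments.** This step is a version of the Schur test. On $L^2(\nu)$ consider the quadratic form
$$\begin{aligned}\mathcal Q(f)&=\frac12\iint(f-f')^2(\delta+gg'+bb')\,d\nu\,d\nu'\\&=\int f^2u\,d\nu-\delta\Big(\int f\,d\nu\Big)^2-\Big(\int fg\,d\nu\Big)^2-\Big(\int fb\,d\nu\Big)^2 .\end{aligned}$$
It is unchanged when a constant is added to $f$. By Lemma 2.2, (C1) and density, $\mathcal Q\ge0$, and $\int fe\,d\nu\le\sqrt{\mathcal Q(f)}$ whenever $f\ge0$.

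Apply the Hahn–Banach theorem to the finite sublinear functional
$$f\mapsto\inf_{h\ge0}\Big(\sqrt{\mathcal Q(f+h)}-\int he\,d\nu\Big).$$
We obtain $\hat e\in L^2(\nu)$ with $\hat e\ge e$ and $(\int f\hat e\,d\nu)^2\le\mathcal Q(f)$ for all $f$. In particular $\int\hat e\,d\nu=0$, and
$$\delta\Big(\int f\,d\nu\Big)^2+\Big(\int fg\,d\nu\Big)^2+\Big(\int fb\,d\nu\Big)^2+\Big(\int f\hat e\,d\nu\Big)^2\le\int f^2u\,d\nu .\tag{A.1}$$

Taking $f=1_{u\le0}$ shows that $u>0$ almost everywhere. Let $m=\nu/u$. Taking $f=1_{u>\eta}/u$ and $\eta\downarrow0$ shows that $m$ is finite. Next take $f=\phi1_{u>\eta}/u$ with $\phi=a_0+a_1g+a_2b+a_3\hat e$. The Cauchy–Schwarz inequality gives
$$\int(a_0+a_1g+a_2b+a_3\hat e)^2dm\le a_0^2/\delta+a_1^2+a_2^2+a_3^2 .\tag{A.2}$$

Define
$$m_0=\int dm,\quad m_g=\int g\,dm,\quad m_b=\int b\,dm,\quad m_e=\Big(\int e\,dm\Big)_+,\quad C=\frac1\delta-m_0 .$$
Then
$$\ell^2m_0^2\le m_g^2+m_b^2+m_e^2\le\delta m_0C .\tag{A.3}$$
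The first inequality comes from integrating (C2) against $m$. The second is the limit of (A.1) with $f=1_{u>\eta}/u$. Consequently
$$C>0,\qquad\frac{m_0}C\le\frac\delta{\ell^2},\qquad m_0\le m_*:=\frac1{\delta+\ell^2}=\frac N{1+\delta}.\tag{A.4}$$

The identities $\int u\,dm=\tau/\delta$ and $\int gu\,dm=1$ give
$$m_g=\tau C,\qquad\int g^2dm=1-\tau^2C .$$
Optimising over $a_0$ in (A.2) gives
$$V:=\int b^2dm\le1-\frac{m_b^2}C,\qquad\int\hat e^2dm\le E:=1-\frac{m_e^2}C.\tag{A.5}$$
Here $E>0$ by (A.3), since $\delta m_0<1$.

**Step 2: the transverse direction.** Put
$$A=\int\sin^2\theta\,d\nu,\qquad M=\int\cos^2\theta\,dm,$$
$$C_1=C+\frac{m_e^2}{V+E},\qquad W=m_0-M-\frac{m_e^2}{V+E}.$$
We claim that $W\ge0$ and
$$A^2\le W\int u^2\sin^2\theta\,dm=W(H_0+\tau A),\tag{A.6}$$
$$\frac M{C_1}\le\frac{2C-\ell^2m_0^2}{C^2}.\tag{A.7}$$

Let $\tilde e=\min(\hat e,|\rho|)$. Then $e\le\tilde e\le\hat e$ and $|\tilde e|\le\min(|\hat e|,|\rho|)$. So $\tilde e=\chi\sin\theta$ for a function $\chi$ with $\chi^2\le1-g^2$, and
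$$\chi^2=\tilde e^2+\chi^2\cos^2\theta\le\hat e^2+b^2 .$$
Since $\int\tilde e\,d\nu\le0$, for $s=m_e/(V+E)$ we have
$$A\le\int u\sin\theta\,(\sin\theta-s\chi)\,dm,$$
$$\int(\sin\theta-s\chi)^2dm\le m_0-M-2sm_e+s^2(V+E)=W .$$
Thus $W\ge0$, and Cauchy–Schwarz gives (A.6).

Expanding $g^2=(u-\tau)^2$ and using (A.6), we get $\int g^2\sin^2\theta\,dm\ge\tau^2(C_1-C)$. Hence
$$M=V+\int g^2\cos^2\theta\,dm\le1+V-\tau^2C_1 .$$
Since $C_1=C(1+V)/(V+E)$, it follows from (A.5) that
$$\frac M{C_1}\le\frac{V+E}C-\tau^2\le\frac{2C-m_b^2-m_e^2-m_g^2}{C^2}.$$
Now (A.3) gives (A.7).

**Step 3: reduction to scalars.** If $A=0$ or $M=0$, then plainly $H_q>0$. Assume $A,M>0$, so that $W>0$.

The function $\sigma$ is positive and increasing, and $\sigma(g)\ge g$. Moreover $(g+\tau)\sigma(g)$ is convex on $[-\tau,1]$. Indeed $1/\sigma=I_1$, where $I_j=\int_0^\infty(\cosh s+g)^{-j}ds$, and so the second derivative in question is at least
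$$2I_1^{-2}\big(I_2-(g+\tau)I_3\big)\ge0 .$$

Define
$$\bar g=\frac1M\int g\cos^2\theta\,dm,\quad M_1=\frac M{1-\delta M},\quad\kappa_1=\sqrt{\frac{\delta W(1-\delta M)}{C_1}},\quad\lambda=\frac{\delta A}{\kappa_1}.$$
Let $\Gamma=\int\cos^2\theta\,d\nu=M(\bar g+\tau)$. As $\tau=\delta(A+\Gamma)$, we have $\Gamma=M_1(\bar g+\kappa_1\lambda)$. As $M+W+C_1=1/\delta$, we have $1/W-\delta-\delta^2M_1=\delta^2/\kappa_1^2$. So (A.6) becomes
$$H_0\ge\lambda^2-\kappa_1\lambda M_1\bar g .\tag{A.8}$$

Jensen's inequality for the measure $\cos^2\theta\,dm$ gives
$$1-H_0=\int g\cos^2\theta\,d\nu\ge\bar g\,\Gamma,\qquad\int\sigma(g)\cos^2\theta\,d\nu\ge\sigma(\bar g)\Gamma .$$
Therefore
$$\lambda^2+M_1\bar g^2\le1,\qquad H_q\ge\lambda^2-\kappa_1\lambda M_1\bar g+q\sigma(\bar g)\Gamma .\tag{A.9}$$

**Proof of (a).** Put $\kappa=\sqrt{\delta/(1-n\delta)}$. The hypothesis says that $\kappa<1$ and $\arctan\kappa<\psi(q)$. We first show that
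$$\kappa_1^2\le\kappa^2,\qquad M_1\kappa_1^2=\delta MW/C_1\le\kappa^2 .\tag{A.10}$$
By (A.4),
$$\delta W/C_1\le\delta^2/\ell^2=N\delta\kappa^2\le\kappa^2 .$$
This proves the first bound, and the second if $M\le1$.

Suppose $M>1$, so that $W\le m_*-1$. As a function of $m_0$, the right side of (A.7) has derivative $2C^{-2}(1-\ell^2m_0/(\delta C))$, which is non-negative on $[0,m_*]$. Evaluating at $m_*$ and using $\delta m_*<1$,
$$\frac{\delta MW}{C_1}\le\frac{\delta^2}{\ell^2}\Big(1-\frac1{m_*}\Big)(2-\delta m_*)\le\kappa^2N\delta(2-N\delta)\le\kappa^2 .$$
This proves (A.10).

If $\bar g\le0$, then (A.9) gives $H_q>0$. Otherwise define $t\in(0,\pi/2)$ and $s,w,w_0$ by
$$s=\tan t=\frac\lambda{\sqrt{M_1}\,\bar g},\qquad w=\frac{\kappa_1\lambda}{\bar g},\qquad w_0=\kappa s .$$
By (A.9), $\lambda\le\sin t$. With (A.10) this gives $w\le w_0\le s$ and $w\le\kappa\sin t/\bar g$. We claim that
$$\frac{\sigma(\bar g)}{\bar g}\ge\frac w{w_0}\cdot\frac st .$$
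If $\bar g\le\cos t$, this holds because $\tan r/r$ increases and $w\le w_0$. If $\bar g\ge\cos t$, it holds because $\sigma(\bar g)\ge\sin t/t$ and $1/\bar g\ge w/(\kappa\sin t)$.

The function $\phi(x)=(x-s^2)/(x+x^2)$ increases on $(0,s]$. The hypothesis gives $q>t\tan(\arctan\kappa-t)$, which reads $qs/t>w_0\phi(w_0)$. Hence
$$q\,\frac{\sigma(\bar g)}{\bar g}>w\phi(w_0)\ge w\phi(w)=\frac{w-s^2}{1+w}.$$
By (A.9),
$$\frac{H_q}{M_1\bar g^2}\ge s^2-w+q(1+w)\frac{\sigma(\bar g)}{\bar g}>0 .$$

**Proof of (b).** Since $M+W\le m_0$ and $\delta<1/3$, (A.4) gives
$$M_1\kappa_1^2\le\frac{\delta m_0^2}{4C}\le\frac{9\delta^2}{4(1+\delta)(1-2\delta)}<\frac9{16}.$$
By (A.8) and (A.9),
$$-H_0\le\kappa_1\sqrt{M_1}\,\lambda\sqrt{1-\lambda^2}-\lambda^2\le\tfrac12\Big(\sqrt{1+M_1\kappa_1^2}-1\Big)<\tfrac18 .$$
As $\sigma(g)\ge g$, we conclude that $H_q\ge H_{1/9}\ge H_0+(1-H_0)/9>0$.

**Proof of (c).** Suppose there is a sequence of counterexamples with $\delta\to0$. Each has $H_0\le0$, and so
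$$0\ge H_q\ge H_0+q(1-H_0)\ge H_0+q .$$
By (A.6), $H_0\ge-\tau^2W/4$. Thus $|\nu|^2W\ge(1+\varepsilon)(n-1)$.

Push $m$ forward by $(g,\theta)$ to $[-1,1]\times[0,\pi]$. Pass to a subsequence along which these measures converge weakly and $m_e$ converges, and keep the same notation for the limits. Along the sequence $\tau\to0$, $E\to1$, $\ell^2\to1/N$ and $|\nu|\to m_g$.

In the limit, $g\ge0$, $\int g^2dm=1$ and $\int gb\,dm=0$. The inequality $H_0\le0$ gives $g\sin\theta=0$ almost everywhere. Hence $M=1+V\le2$, and (A.3) gives
$$MW=M(m_0-M)-m_e^2\le M(m_0-M)-\frac{m_0^2}N+m_g^2+m_b^2 .\tag{A.11}$$
We obtain a contradiction by showing that $m_g^2W\le n-1$.

*Case 1: $gb=0$ almost everywhere.* Then $g\in\{0,1\}$, so $m_g=1$. The set $\{g=0\}$ has mass $z=m_0-1\le n$, and $m_b^2\le Vz$. Since $W\le z$, we may assume $z\ge n-1$. Using $m_0^2/N\ge2m_0-N$ in (A.11),
$$MW\le(2V-1)z+n-V-V^2 .$$
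The right side is affine in $z$. At $z=n-1$ and $z=n$ it equals, respectively,
$$(n-1)M-(n-2)(1-V)-V^2,\qquad(n-1)M-(1-V)(n-1-V).$$
Both are at most $(n-1)M$, so $W\le n-1$.

*Case 2: $gb$ is not almost everywhere zero.* As $\int gb\,dm=0$, the support contains points with $\sin\theta=0$ and $b$ of either sign. By (C1), pairs in the support satisfy $gg'+bb'+|\rho||\rho'|\ge0$, where $|\rho|=\sqrt{1-g^2}\sin\theta$. Therefore $b=0$ wherever $g=0$, and so $M=m\{g>0\}$.

Cauchy–Schwarz and (A.2) now give $m_g^2+m_b^2\le M$. Since $M\le2$ and $N\ge3$, (A.11) yields
$$m_g^2W\le M(m_0+1-M)-\frac{m_0^2}N\le M+\Big(\frac N4-1\Big)M^2\le n-1 .\qquad∎$$

## Appendix B. Proof of Proposition 3.4

Let $\mathcal X$ be a complete CAT(1) space of dimension at most $n$. Let the support $Y$ of $\mu$ have diameter less than $\arccos(-\delta)$; we may assume it is not a single point. By Lemma 2.1 with a slightly smaller $\delta$, the set $Y$ lies in the open ball of radius $R=\arccos\ell$ about a point $o$. The corresponding closed ball $B$ is complete and convex. We work in $B$ until Step 4.

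For $v\in\Sigma_x$ put
$$G_x(v)=\int_{y\ne x}d(x,y)^q\cos\angle_x(y,v)\,d\mu(y).$$
The derivative of $F$ along a geodesic with initial direction $v$ is $-G_x(v)$. For $\varepsilon\ge0$, call $x$ *$\varepsilon$-critical* if $G_x\le\varepsilon$ on $\Sigma_x$.

**Step 1: a Taylor bound.** Let $z$ lie at distance $t\le\pi/2-R$ from $x$, in the direction $v$. By (2.1), $d(y,z)\ge a(t)$, where
$$\cos a(s)=\cos d(x,y)\cos s+\langle L_xy,v\rangle\sin s .$$
On $[0,t]$ we have $a\le R+\pi/2<\pi$. The function $\varphi=a^\gamma/\gamma$ has an absolutely continuous derivative, and almost everywhere
$$\ddot\varphi=qa^{q-1}\dot a^2+a^q\cot a\,(1-\dot a^2)\ge-K,$$
with $K$ depending only on $R$ and $q$. Hence
$$F(z)\ge F(x)-tG_x(v)+\frac{t^2}2\int\mathcal R\,d\mu,\qquad\mathcal R=2\int_0^1(1-s)\ddot\varphi(st)\,ds\ge-K.\tag{B.1}$$
Opposite directions satisfy $G_x(v_+)+G_x(v_-)\le0$. So (B.1) also shows that $F$ is $(-K)$-convex along geodesics.

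**Step 2: growth near almost critical points.** We claim that there is $c>0$ such that
$$F(z)\ge F(x)-\varepsilon\,d(x,z)+c\,d(x,z)^2\tag{B.2}$$
whenever $x$ is $\varepsilon$-critical, $\varepsilon\le c$ and $d(x,z)\le c$.

Otherwise take a counterexample $(x_j,z_j,\varepsilon_j)$ for each $c=1/j$, with distance $t_j>0$ and direction $v_j$. By (B.1),
$$\varepsilon_j-G_{x_j}(v_j)+\frac{t_j}2\int\mathcal R_j\,d\mu<\frac{t_j}j .$$
Thus $G_{x_j}(v_j)\to0$ and $\int\mathcal R_j\,d\mu<2/j$.

Along a subsequence, the 1-Lipschitz functions $d(x_j,\cdot)$ and $\langle L_{x_j}\cdot,v_j\rangle$ converge pointwise on $Y\cup\{o\}$ to functions $r$ and $b$. Put $g=\cos r$, and let $\nu=(r^q/\sin r)\mu$ on $Y\cap\{r>0\}$. The function $r$ has at most one zero, so $\nu\ne0$.

At a zero of $r$ we have $\mathcal R_j\ge0$ eventually. Elsewhere
$$\mathcal R_j\to\frac{r^q}{\sin r}\big(g\sin^2\theta+q\sigma(g)\cos^2\theta\big).$$
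Fatou's lemma gives $H_q\le0$. The integrand of $H_q$ has a positive lower bound on $\{r\le\pi/3\}$, and $\nu\{r>\pi/3\}$ is finite. So $\nu$ is finite.

Let $\Sigma$ be an ultralimit of the spaces $\Sigma_{x_j}$, and let $v=(v_j)\in\Sigma$. The vectors $L_{x_j}y$ define a vector $\sin r(y)\cdot\xi(y)$ in the cone over $\Sigma$. For any $v'=(v_j')\in\Sigma$, the integrands of $G_{x_j}(v_j')$ are uniformly bounded and equicontinuous. Since $\mu$ is tight, we may pass to the ultralimit under the integral and obtain
$$\int\sin r\,\cos d_\Sigma(\xi,v')\,d\nu\le0,\qquad\text{with equality for }v'=v .$$

Put $\rho=\sin r\cdot L_v\xi$ in the tangent cone of $\Sigma$ at $v$. The equality says that $\int b\,d\nu=0$. As $v$ is a maximum point, (2.2) in $\Sigma$ shows that $\rho$ is balanced. Applying (2.1), first in $B$ and then in $\Sigma$, gives
$$\cos d(y,y')\le gg'+bb'+\langle\rho,\rho'\rangle\qquad(y,y'\in Y\cup\{o\}).$$
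This implies continuity of $(g,b,\rho)$, and it gives (C1) and (C2), with $g_o\ge\ell>0$. We have built an $(n,\delta)$-configuration with $H_q\le0$, contrary to the hypothesis. This proves (B.2).

Adding two copies of (B.2), an $\varepsilon$-critical point $x$ and an $\varepsilon'$-critical point $x'$, with $\varepsilon,\varepsilon'\le c$, satisfy
$$d(x,x')\le\frac{\varepsilon+\varepsilon'}{2c}\qquad\text{or}\qquad d(x,x')>c .\tag{B.3}$$

**Step 3: a unique minimiser in $B$.** We use the proximal point iteration. The function $F$ is $K_1$-Lipschitz with $K_1=\pi^q$. Fix a small $h>0$ with $2hK_1\le c/2$, and consider
$$z\mapsto F(z)+\frac{d(x,z)^2}{2h}.$$
This exceeds $F(x)$ when $d(x,z)>2hK_1$. By Step 1 it is strongly convex on $\{d(x,z)\le3hK_1\}$, uniformly in $x$. It therefore has a unique minimiser $Jx\in B$, and $J$ is continuous. The point $Jx$ is $d(x,Jx)/h$-critical, and
$$F(Jx)+\frac{d(x,Jx)^2}{2h}\le F(x).$$

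Along any orbit $J^jx$ the steps consequently tend to zero, and the points are $\varepsilon_j$-critical with $\varepsilon_j\to0$. Small steps cannot cross the gap in (B.3), so the orbit is Cauchy. Its limit is a fixed point of $J$.

A fixed point $x_*$ is $0$-critical. By (B.2), its open neighbourhood
$$U=\{z\in B:\ d(z,x_*)<c/2,\ F(z)<F(x_*)+c^3/4\}$$
satisfies $J(U)\subset U$. By (B.3), every orbit entering $U$ converges to $x_*$. So the basin $\bigcup_jJ^{-j}(U)$ of $x_*$ is open.

These basins partition the connected set $B$, so there is exactly one fixed point. It minimises $F$ on $B$, since $F$ does not increase along orbits. It is the only minimiser, since every minimiser is fixed by $J$.

**Step 4: points outside $B$.** Let $d(o,z)=R+s$ with $s>0$. If $s\ge R$, every $y\in Y$ is strictly closer to $o$ than to $z$. Otherwise let $z'\in[o,z]$ be at distance $R-s$ from $o$. We show that $d(y,z')<d(y,z)$ for all $y\in Y$.

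If the triangle $oyz$ has perimeter at least $2\pi$, then
$$d(y,z)-d(y,z')\ge2\pi-2d(o,y)-2R>0 .$$
If not, take its comparison triangle on $S^2$. The bisector of $\bar z$ and $\bar z'$ is at distance $R$ from $\bar o$, so $\bar y$ lies strictly on the side of $\bar z'$. Hence
$$d(y,z')\le d(\bar y,\bar z')<d(\bar y,\bar z)=d(y,z).$$

Thus $F(z)>\min_BF$, and the minimiser in $B$ is the unique mean in $\mathcal X$. ∎

## References

1. B. Afsari, Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139 (2011), 655–673.
2. Y. Boukhateb, V.-E. Brunel and A. J. Stromme, Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.
3. M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
4. P.-E. Caprace and A. Lytchak, At infinity of finite-dimensional CAT(0) spaces. *Math. Ann.* 346 (2010), 1–21.
5. W. S. Kendall, Probability, convexity, and harmonic maps with small image I. *Proc. London Math. Soc.* 61 (1990), 371–406.
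6. B. Kleiner, The local structure of length spaces with curvature bounded above. *Math. Z.* 231 (1999), 409–456.
7. K. Kobayashi and H. P. Wynn, Empirical geodesic graphs and CAT($k$) metrics for data analysis. *Stat. Comput.*, DOI 10.1007/s11222-019-09855-3; arXiv:1401.3020.
8. U. Lang and V. Schroeder, Jung's theorem for Alexandrov spaces of curvature bounded above. *Ann. Global Anal. Geom.* 15 (1997), 263–275.
9. C. Schötz, Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.
10. K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338 (2003), 357–390.
11. T. Yokota, Convex functions and barycenter on CAT(1)-spaces of small radii. *J. Math. Soc. Japan* 68 (2016), 1297–1323.
12. T. Yokota, Convex functions and $p$-barycenter on CAT(1)-spaces of small radii. *Tsukuba J. Math.* 41 (2017), 43–80.
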